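\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\title{\bf A Short Proof of Local Stabilization\\ by Feedback Linearization for Hyperbolic PDEs\\ with Volterra Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Krstic has shown that a transport PDE with a Volterra series nonlinearity, whose kernels are continuous and satisfy a factorial growth bound, is locally exponentially stabilized in $L^2$ by a feedback-linearizing boundary controller. The difficult step is the convergence of the controller's own Volterra series. The existing proof uses energy estimates on simplices of growing dimension, together with combinatorial and Gr\"onwall-type results from the parabolic theory of Vazquez and Krstic. We replace all of this by one induction, three displayed formulas long, which bounds the kernels pointwise. The outcome is a self-contained proof of the stability theorem, for the same controller and with the same constants. It also gives an estimate of the region of attraction that is explicit in the plant data.
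\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
For a linear first-order hyperbolic PDE, backstepping requires one kernel, which is estimated pointwise along characteristics \cite{KS}. For a nonlinear PDE it requires a kernel of every order $n$, and the design is meaningful only if their growth in $n$ can be controlled. Vazquez and Krstic \cite{VK1,VK2} achieved this for parabolic plants by energy methods. Krstic \cite{K} carried those methods over to hyperbolic plants. We show that in the hyperbolic case a pointwise estimate, as elementary as the linear one, handles all orders.

\paragraph{Problem formulation.}
The plant is
\begin{equation}\label{eq:plant}
u_t=u_x+F[u],\quad 0\le x<1,\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0\in L^2(0,1),
\end{equation}
with
\begin{equation}\label{eq:F}
F=\sum_{n\ge2}F_n,\qquad F_n[u](x)=\int_{T_n(x)}f_n(x,\xi)\,u^{\otimes n}(\xi)\,d\xi .
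\end{equation}
Here $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$ and $u^{\otimes n}(\xi)=u(\xi_1)\cdots u(\xi_n)$. Kernels are defined on $\Delta_n=\{(x,\xi):0\le x\le1,\ \xi\in T_n(x)\}$. We write $u(t)$ for $u(\cdot,t)$ and $\|\cdot\|$ for the norm of $L^2(0,1)$.

The design in \cite{K} uses a second series $K=\sum_{n\ge2}K_n$ of the form \eqref{eq:F}, with kernels $k_n$. These are chosen so that the transformation and feedback
\begin{equation}\label{eq:design}
w=\T[u]:=u-K[u],\qquad U(t)=K[u(t)](1)
\end{equation}
lead to the target system $w_t=w_x$, $w(1,t)=0$.

\paragraph{Summary of the approach and results.}
Suppose that the $f_n$ are continuous and $|f_n|\le n!\,D_f/\rho_f^{\,n-1}$. We prove that
\begin{equation}\label{eq:key}
|k_n(x,\xi)|\le n!\left(\frac{2(1+D_fx)}{\rho_f}\right)^{n-1}.
\end{equation}
Two observations suffice. First, once the kernels are extended symmetrically, the coupling of $k_p$ with $f_m$ at order $n=p+m-1$ is a sum over the $m$-element subsets of $\{1,\dots,n\}$. The number of subsets combines with the factorials $p!$ and $m!$ to give exactly $p\cdot n!$. Second, the bound \eqref{eq:key} is a power of an affine function of $x$, so integration along a characteristic gains a factor $1/(n-1)$, which absorbs $p$.

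From \eqref{eq:key} we deduce the local exponential stability theorem \cite[Theorem 3]{K}, with its constants and for its whole range of parameters. In particular, if $\|u_0\|\le 0.03\,\rho_f/(1+D_f)$, then $\|u(t)\|\le\frac53\|u_0\|$ for all $t$, and $u(t)=0$ for $t\ge1$. The tools are the Cauchy--Schwarz inequality and the contraction principle. One norm entering the constants of \cite{K} has two possible readings there. We use the one under which those constants are valid (Remark \ref{rem:norm}).

\paragraph{Relation to the original proof.}
The controller and the stability theorem are due to Krstic \cite{K}. So is the plan of inverting $\T$ by contraction and transferring the decay from $w$ to $u$, which we keep. The simplification lies in the convergence of $K$. In \cite{K}, a Lyapunov functional for each kernel is differentiated by the divergence theorem on a simplex. The coupling terms are bounded in $L^2$ through \cite[Lemmas A.2, A.3]{VK2}, the resulting infinite system of differential inequalities is solved through \cite[Proposition A.1]{VK2}, and the series is summed through \cite[Theorem 1]{VK2}. None of these steps occurs below.

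\paragraph{Relation to other work.}
The sequels \cite{K1,K2,K3}, on truncated, learned and adaptive controllers, rely on the kernel estimate of \cite{K}, and \cite{K1} notes the lack of a pointwise counterpart. Closest to our induction is the sup-norm recursion in \cite[Lemmas 1, 2]{K2}. It serves for a fixed truncation order and discards the dependence on $x$, and its constants grow too fast to give convergence. Symmetric kernels and termwise gain estimates are standard for Volterra series \cite{BCD}. Letting the radius of convergence shrink with the evolution variable is a classical device from the majorant proof of the Cauchy--Kovalevskaya theorem \cite{John}. Strecker and Aamo \cite{SA} stabilize semilinear hyperbolic systems by prediction along characteristics, an approach that does not require a Volterra expansion of the controller.

\paragraph{Organization of the paper.}
Section \ref{sec:kernels} writes the kernel equations in symmetric form. Sections \ref{sec:direct} and \ref{sec:inverse} treat the direct and inverse transformations, and Section \ref{sec:main} completes the proof of the stability theorem. As in \cite{K}, solutions are defined there through the target system. Section \ref{sec:char} is a supplement, which verifies that they solve the plant equation along characteristics when the ball in use has radius below $\rho_f$.

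\section{Backstepping Kernels in Symmetric Form}\label{sec:kernels}

We extend every kernel from $\Delta_n$ to $[0,1]^{n+1}$ by making it symmetric in $\xi$ and setting it to zero when some $\xi_i>x$. Then
\begin{equation}\label{eq:cube}
K_n[u](x)=\frac1{n!}\int_{[0,1]^n}k_n(x,\xi)\,u^{\otimes n}(\xi)\,d\xi,
\end{equation}
and likewise for $F_n$. Write $\xi_I=(\xi_i)_{i\in I}$ and $\xi-\tau=(\xi_1-\tau,\dots,\xi_n-\tau)$. For $n\ge2$ and $\xi\in[0,x]^n$, the backstepping kernels are defined recursively by
\begin{align}
k_n(x,\xi)&=\int_0^{\min_i\xi_i}g_n(x-\tau,\xi-\tau)\,d\tau,
\qquad g_n=-f_n+\sum_{m=2}^{n-1}B_n^m,\label{eq:k}\\
B_n^m(x,\xi)&=\sum_{\substack{I\subset\{1,\dots,n\}\\|I|=m}}\int_0^x k_{n-m+1}(x,\sigma,\xi_{I^c})\,f_m(\sigma,\xi_I)\,d\sigma .\label{eq:B}
\end{align}
Equation \eqref{eq:k} is the integrated form of the kernel PDE $(\partial_x+\sum_i\partial_{\xi_i})k_n=g_n$, with $k_n=0$ on the face $\xi_n=0$. If the $f_n$ are continuous on $\Delta_n$, so are the $k_n$, by induction.

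These are the kernels of \cite[(19)--(24)]{K}. To see this, order $\xi$ decreasingly, put $\xi_0=x$, and split the integral in \eqref{eq:B} at the points $\xi_j$. On $\xi_j<\sigma<\xi_{j-1}$ only the sets $I\subset\{j,\dots,n\}$ contribute. The sum therefore runs over all ways of giving $m$ of the variables $\xi_j,\dots,\xi_n$ to $f_m$ and the others to $k_{n-m+1}$. This is the permutation sum $D_j$ in \cite[(20)]{K}.\footnote{The argument list printed in \cite[(21)]{K} is one entry shorter than that of the integrand to which it is applied; $f_m$ must receive $m$ of the variables. For $f_2\equiv1$, our formulas give $k_2=-\xi_2$ and $B_3^2=-(x-\xi_1)(\xi_1+\xi_2+\xi_3)-\frac12(\xi_1^2-\xi_2^2)$, in agreement with \cite[Section 10]{K}.}

\section{Direct Transformation: A Pointwise Bound}\label{sec:direct}

Our only hypothesis on the plant is that of \cite{K}.

\begin{assumption}\label{ass}
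Each $f_n$ is continuous on $\Delta_n$, and there are $D_f,\rho_f>0$ with $|f_n|\le n!\,D_f/\rho_f^{\,n-1}$ for all $n\ge2$.
\end{assumption}

\begin{theorem}[Pointwise kernel bound]\label{thm:kernel}
Let Assumption \ref{ass} hold and put $h(x)=2(1+D_fx)$. Then $|k_n(x,\xi)|\le n!\,(h(x)/\rho_f)^{n-1}$ on $\Delta_n$ for all $n\ge2$.
\end{theorem}

\begin{proof}
Let $n\ge2$ and assume the bound at the orders $2,\dots,n-1$. With $p=n-m+1$, formula \eqref{eq:B} gives
\[
|B_n^m(x,\xi)|\le\binom nm\,\frac{p!\,h(x)^{p-1}}{\rho_f^{\,p-1}}\;\frac{m!\,D_f}{\rho_f^{\,m-1}}
=\frac{n!\,D_f}{\rho_f^{\,n-1}}\;p\,h(x)^{p-1}.
\]
The last expression with $p=1$ bounds $|f_n|$. Since $h\ge2$ and $h'=2D_f$,
\[
\frac{\rho_f^{\,n-1}}{n!}\,|g_n(x,\xi)|\le D_f\sum_{p=1}^{n-1}p\,h(x)^{p-1}\le 2D_f\,(n-1)\,h(x)^{n-2}=(h^{n-1})'(x).
\]
Inserting this in \eqref{eq:k}, we obtain
\[
\frac{\rho_f^{\,n-1}}{n!}\,|k_n(x,\xi)|\le\int_0^x(h^{n-1})'(x-\tau)\,d\tau\le h(x)^{n-1}.\qedhere
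\]
\end{proof}

Set
\begin{equation}\label{eq:CK}
C_K=\frac{2(1+D_f)}{\rho_f}.
\end{equation}
By \eqref{eq:cube}, $|K_n[u](x)|\le C_K^{n-1}\|u\|^n$ for every $x\in[0,1]$. Hence both the transformation and the feedback in \eqref{eq:design} converge for $\|u\|<1/C_K$.

\begin{remark}
Since $T_n(x)$ has volume $x^n/n!$, Theorem \ref{thm:kernel} implies $\|k_n(x,\cdot)\|^2_{L^2(T_n(x))}\le n!\,C_K^{2(n-1)}x^n$. This is the kernel estimate of \cite[Theorem 1]{K}, with its constants taking the values $D_K=1$, $\Upsilon_K=0$ and \eqref{eq:CK}.
\end{remark}

\section{Inverse Transformation}\label{sec:inverse}

Put
\[
a_n=\frac{\|k_n\|_{L^2([0,1]^{n+1})}}{n!}=\frac{\|k_n\|_{L^2(\Delta_n)}}{\sqrt{n!}} .
\]
The constants in the stability theorem are expressed through the gain function of \cite{K},
\begin{equation}\label{eq:ell}
\ell(s)=2\sum_{n\ge2}\frac{n^4\,\|k_n\|^2_{L^2(\Delta_n)}}{(n-1)!}\,s^{n-1}=2\sum_{n\ge2}n^5a_n^2\,s^{n-1},
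\end{equation}
and its radius of convergence $\rho_K$. Theorem \ref{thm:kernel} gives $a_n\le C_K^{n-1}$, so $\rho_K\ge C_K^{-2}$. Using $n\le2^{n-1}$, we also get
\begin{equation}\label{eq:s0}
\ell(s_0)\le2\sum_{n\ge2}\Big(\frac{32}{100}\Big)^{n-1}=\frac{16}{17}<1
\qquad\text{for } s_0=(10\,C_K)^{-2}.
\end{equation}

\begin{remark}\label{rem:norm}
In \cite{K} the norm in \eqref{eq:ell} is written $\|k_n\|_{L^2(T_n(1))}$. We take it over all variables $(x,\xi)$, as the integration in $x$ leading to \cite[(49)]{K} requires. The same symbol is also used there for the single slice $x=1$. Appendix \ref{app} shows that the explicit stability constants would be false if $\ell$ were formed from that slice alone. Our arguments remain valid if $\ell$ is formed from the larger norm $\sup_x\|k_n(x,\cdot)\|_{L^2(T_n(x))}$.
\end{remark}

Let $\B_s=\{u\in L^2(0,1):\|u\|^2\le s\}$. Call $\rho_L>0$ \emph{admissible} for $s$ if every $w$ with $\|w\|^2<\rho_L$ belongs to $\T(\B_s)$. Any $\rho_L$ with the property stated in \cite[Theorem 2]{K} is admissible.

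\begin{lemma}[Gain and local inverse]\label{lem:inverse}
Let Assumption \ref{ass} hold, let $s\in(0,\rho_K)$, and suppose $\theta:=\sqrt{\ell(s)}<1$. Then
\begin{equation}\label{eq:gain}
\|K[u]-K[v]\|\le\frac\theta2\,\|u-v\|,\qquad \|K[u]\|\le\frac\theta4\,\|u\|,\qquad u,v\in\B_s .
\end{equation}
The map $\T$ is injective on $\B_s$ with a Lipschitz inverse, and every $\rho_L\le 9s/16$ is admissible.
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to \eqref{eq:cube} and replace the factors $u$ by $v$ one at a time:
\begin{equation}\label{eq:tele}
\|K_n[u]-K_n[v]\|\le a_n\|u^{\otimes n}-v^{\otimes n}\|_{L^2([0,1]^n)}\le n\,a_n\,s^{(n-1)/2}\,\|u-v\|.
\end{equation}
Similarly $\|K_n[u]\|\le a_ns^{(n-1)/2}\|u\|$, with a constant at most half that in \eqref{eq:tele}. Both bounds in \eqref{eq:gain} now follow from
\[
\sum_{n\ge2}n\,a_n\,s^{(n-1)/2}\le\Big(\sum_{n\ge2}\frac1{2n^3}\Big)^{1/2}\sqrt{\ell(s)}\le\frac\theta2 .
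\]
Consequently $\|\T[u]-\T[v]\|\ge\frac12\|u-v\|$ on $\B_s$. If $\|w\|\le\frac34\sqrt s$, then $u\mapsto w+K[u]$ is a contraction of $\B_s$ into itself, and its fixed point satisfies $\T[u]=w$.
\end{proof}

The particular choice made in \cite[(55)]{K} satisfies $\rho_L\le s/2$, so the lemma covers it.

\section{Main Result: Local Exponential Stability}\label{sec:main}

The target system generates the shift semigroup $S(t)$, given by $(S(t)w)(x)=w(x+t)$ if $x+t<1$ and by zero otherwise. It is strongly continuous on $L^2(0,1)$, has norm at most one, and vanishes for $t\ge1$. Following \cite[Theorem 4]{K}, a \emph{mild solution} of the closed loop \eqref{eq:plant}, \eqref{eq:design} is a function $u\in C([0,\infty);L^2(0,1))$ with $u(0)=u_0$ and
\begin{equation}\label{eq:mild}
\T[u(t)]=S(t)\,\T[u_0],\qquad t\ge0 .
\end{equation}

\begin{theorem}[Closed-loop stability; Krstic {\cite[Theorems 3, 4]{K}}]\label{thm:main}
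Let Assumption \ref{ass} hold. Take any $s\in(0,\rho_K)$ with $\theta=\sqrt{\ell(s)}<1$ and any $\rho_L$ admissible for $s$; such pairs exist. For $\lambda>0$, set
\begin{equation}\label{eq:constants}
C_1=\min\Big\{\sqrt s,\ \frac{\sqrt{\rho_L}}{1+\theta}\Big\},\qquad C_2=e^{\lambda}\,\frac{1+\theta}{1-\theta}.
\end{equation}
If $\|u_0\|<C_1$, the closed loop has exactly one mild solution. It stays in $\B_s$, vanishes for $t\ge1$, and satisfies
\begin{equation}\label{eq:decay}
\|u(t)\|\le C_2\,e^{-\lambda t}\,\|u_0\|,\qquad t\ge0 .
\end{equation}
The same holds with $\theta/4$ in place of $\theta$ in \eqref{eq:constants}.
\end{theorem}

\begin{proof}
The pair $(s_0,9s_0/16)$ qualifies, by \eqref{eq:s0} and Lemma \ref{lem:inverse}. We prove the version with $\theta/4$, which implies the other. By \eqref{eq:gain},
\[
\|S(t)\T[u_0]\|\le(1+\theta/4)\,\|u_0\|<\sqrt{\rho_L}.
\]
So \eqref{eq:mild} determines a unique $u(t)\in\B_s$. It equals $u_0$ at $t=0$, and it is continuous in $t$ because $\T^{-1}$ is Lipschitz. Using \eqref{eq:gain} again,
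\[
(1-\theta/4)\,\|u(t)\|\le\|\T[u(t)]\|\le
\begin{cases}(1+\theta/4)\,\|u_0\|,&t<1,\\ 0,&t\ge1.\end{cases}
\]
Since $e^{\lambda(1-t)}\ge1$ for $t<1$, this proves \eqref{eq:decay}.

For uniqueness, choose $s'\in(s,\rho_K)$ with $\ell(s')<1$. Then $\T$ is injective on $\B_{s'}$, which is a neighborhood of $\B_s$. The set of times at which a second mild solution agrees with $u$ is therefore open. It is also closed and contains $0$, so it is $[0,\infty)$.
\end{proof}

For $s=s_0$ and $\rho_L=9s_0/16$, the version with $\theta/4$ has $C_1>\frac35\sqrt{s_0}$. Letting $\lambda\to0$ gives the explicit statement
\[
\|u_0\|\le\frac{3\,\rho_f}{100\,(1+D_f)}\quad\Longrightarrow\quad
\sup_{t\ge0}\|u(t)\|\le\frac53\,\|u_0\|\quad\text{and}\quad u(t)=0\ \text{ for } t\ge1 .
\]

\section{Well-Posedness along Characteristics}\label{sec:char}

The proof of Theorem \ref{thm:main} is complete. Since definition \eqref{eq:mild} refers to the target system, we add a verification that its solution also solves the plant equation. This requires $F$ to be defined along the solution, which Assumption \ref{ass} guarantees when $\|u\|<\rho_f$. Integrated along characteristics, the closed loop reads
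\begin{equation}\label{eq:char}
\begin{gathered}
u(x,t)=\varphi(x+t)+\int_{(x+t-1)_+}^{t}F[u(\tau)](x+t-\tau)\,d\tau,\\
\varphi(y)=\begin{cases}u_0(y),&y<1,\\ K[u(y-1)](1),&y\ge1,\end{cases}
\end{gathered}
\end{equation}
for every $t$ and almost every $x$.

\begin{proposition}[Mild solutions solve the plant]\label{prop:char}
In the setting of Theorem \ref{thm:main}, suppose also that $\sqrt s<\rho_f$, as is the case for $s=s_0$. Then the mild solution satisfies \eqref{eq:char}, and it is the only function in $C([0,\infty);\B_s)$ that does.
\end{proposition}

\begin{proof}
Fix $r$ with $\sqrt s<r<\min\{\rho_f,\sqrt{\rho_K}\}$ and $\ell(r^2)<1$. Put $b_m=D_f/\rho_f^{\,m-1}$. Throughout, the indices $p$ and $m$ are at least $2$.

\emph{Step 1: Pointwise values of $F$ and $K$.}
By Cauchy--Schwarz in $\sigma$, each term of \eqref{eq:B} has $L^2([0,1]^{n+1})$ norm at most $p!\,a_p\,m!\,b_m$, where $p=n-m+1$. Cauchy--Schwarz in \eqref{eq:k} then gives, for every $x$,
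\[
\frac{\|k_n(x,\cdot)\|_{L^2([0,1]^n)}}{n!}\le\frac{\|g_n\|_{L^2([0,1]^{n+1})}}{n!}\le b_n+\sum_{p+m=n+1}p\,a_p\,b_m .
\]
The right side is the coefficient of $z^n$ in $(1+\sum_p pa_pz^{p-1})\sum_m b_mz^m$, whose radius of convergence exceeds $r$. Telescoping as in \eqref{eq:tele}, we find that $K$ and $F$ converge uniformly in $x$ on $\B_{r^2}$ and are Lipschitz from $\B_{r^2}$ to the sup norm. Let $\Lambda$ be a common Lipschitz constant.

\emph{Step 2: Equation \eqref{eq:char} implies \eqref{eq:mild}.}
The derivative of $K_p$ is
\[
(DK_p[u]v)(x)=\frac1{(p-1)!}\int_{[0,1]^p}k_p(x,\sigma,\zeta)\,v(\sigma)\,u^{\otimes(p-1)}(\zeta)\,d\sigma\,d\zeta .
\]
Let $G_n$ be the operator of the form \eqref{eq:cube} with kernel $g_n$. All sets $I$ in \eqref{eq:B} contribute equally to the integral against $u^{\otimes n}$, and $\binom nm/n!=1/((p-1)!\,m!)$. Hence
\begin{equation}\label{eq:G}
G_n[u]=-F_n[u]+\sum_{p+m=n+1}DK_p[u]F_m[u].
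\end{equation}

Let $u\in C([0,T];\B_{r^2})$ satisfy \eqref{eq:char}, and represent it by the right side of that equation. Fix a characteristic $x+t=y$, which starts at time $t_0=(y-1)_+$. Substituting $\eta=\xi+t$ in \eqref{eq:cube} and using \eqref{eq:k}, we have
\[
K_n[u(t)](y-t)=\frac1{n!}\int_{[t,y]^n}\Big(\int_t^{\min_i\eta_i}g_n(y-\tau,\eta-\tau)\,d\tau\Big)\prod_{i=1}^n u(\eta_i-t,t)\,d\eta .
\]
By \eqref{eq:char}, $\frac{d}{dt}u(\eta_i-t,t)=F[u(t)](\eta_i-t)$, which is bounded. For fixed $\eta$, the integrand vanishes at $t=\min_i\eta_i$, the time at which $\eta$ leaves $[t,y]^n$. Continued by zero afterwards, it is Lipschitz in $t$, with a constant bounded by a multiple of the integrable function $\prod_i(1+|\varphi(\eta_i)|)$. By the product rule and Fubini's theorem, the left side is absolutely continuous, and for almost every $t$,
\begin{equation}\label{eq:dKn}
\frac d{dt}K_n[u(t)](y-t)=\big(DK_n[u(t)]F[u(t)]-G_n[u(t)]\big)(y-t).
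\end{equation}

Along the characteristic, the integral of $|DK_p[u]F_m[u]|$ is at most $p\,a_pr^{p-1}\,b_mr^m$, which is summable in $(p,m)$. We may therefore integrate \eqref{eq:dKn}, sum over $n$, and rearrange. By \eqref{eq:G}, all the terms $DK_p[u]F_m[u]$ cancel, leaving
\[
K[u(t)](y-t)-K[u(t_0)](y-t_0)=\int_{t_0}^tF[u(\tau)](y-\tau)\,d\tau=u(y-t,t)-\varphi(y).
\]
Thus $\T[u(t)](y-t)=\varphi(y)-K[u(t_0)](y-t_0)$. This equals $\T[u_0](y)$ for $y<1$ and zero for $y\ge1$, which is \eqref{eq:mild} on $[0,T]$. As $\T$ is injective on $\B_{r^2}$, the function $u$ coincides with the mild solution. This proves uniqueness.

\emph{Step 3: Existence.}
We use the standard short-time contraction; compare \cite[Lemma 8]{K1}. By Step 1, the right side of \eqref{eq:char} maps $C([0,\delta];\B_{r^2})$ into $C([0,\delta];L^2(0,1))$ with Lipschitz constant $\Lambda(\sqrt\delta+\delta)$. It sends $0$ to $S(\cdot)u_0$, whose norm is at most $\sqrt s$. If $\Lambda(\sqrt\delta+\delta)\le1-\sqrt s/r$, it is a contraction of $C([0,\delta];\B_{r^2})$ into itself. By Step 2, its fixed point is the mild solution on $[0,\delta]$. The mild solution stays in $\B_s$, so the argument repeats on $[\delta,2\delta],[2\delta,3\delta],\dots$ with the same $\delta$. Adding the integrals along each characteristic gives \eqref{eq:char} for all $t$.
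\end{proof}

\section{Conclusions}

Under the factorial growth bound on the plant, the convergence of the hyperbolic feedback-linearizing transformation comes down to the identity $\binom nm m!\,p!=p\cdot n!$ for $p=n-m+1$, and one integration of a power. The local stability theorem of \cite{K} then follows without any input from the parabolic theory. The argument depends on the kernel equations being transport equations, and we make no claim about the parabolic kernels of \cite{VK1,VK2}.

\appendix

\section{The Norm in the Gain Function}\label{app}

This appendix justifies Remark \ref{rem:norm} and is not used in the proofs above. Let $f_2=x+\xi_2-1$ on $\Delta_2$, so that $k_2=(1-x)\xi_2$. For $n\ge3$ define $f_n=B_n^{n-1}$, which involves only $k_2$ and $f_{n-1}$. Then $\sup|f_n|\le n\sup|f_{n-1}|$, so Assumption \ref{ass} holds with $D_f=\rho_f=1$. By \eqref{eq:k} and induction, $k_n=0$ for $n\ge3$.

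Every slice $k_n(1,\cdot)$ vanishes, so a gain function formed from these slices would be zero. Then \eqref{eq:constants} and \eqref{eq:decay}, with $\lambda\to0$, would give $\|u(t)\|\le\|u_0\|$ for all small $u_0$. Now take $t=\frac14$ and $u_0=\varepsilon\psi$, where $\psi$ is the indicator function of $[\frac34,1]$. From \eqref{eq:mild},
\[
u(t)=\varepsilon S(t)\psi+\varepsilon^2\big(K_2[S(t)\psi]-S(t)K_2[\psi]\big)+O(\varepsilon^3).
\]
Since $\|S(t)\psi\|=\|\psi\|$ and $k_2(x-t,\xi-t)-k_2(x,\xi)=t(x+\xi_2-1-t)$,
\[
\|u(\tfrac14)\|^2-\|u_0\|^2=\frac{\varepsilon^3}{2}\int_{\frac34\le\xi_2\le\xi_1\le x\le1}\Big(x+\xi_2-\frac54\Big)\,d\xi\,dx+O(\varepsilon^4).
\]
This is positive for small $\varepsilon>0$, a contradiction.

\begin{thebibliography}{99}

\bibitem{BCD}
S.~Boyd, L.~O. Chua, and C.~A. Desoer.
Analytical foundations of Volterra series.
\emph{IMA Journal of Mathematical Control and Information}, 1:243--282, 1984.

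\bibitem{John}
F.~John.
\emph{Partial Differential Equations}, 4th edition. Springer, 1982.

\bibitem{K}
M.~Krstic.
Feedback linearization of hyperbolic PDEs with Volterra nonlinearities.
arXiv:2604.27400, 2026.

\bibitem{K1}
M.~Krstic.
Approximate feedback linearization for a nonlinear hyperbolic PDE class---Part I: Volterra truncation.
arXiv:2607.04361, 2026.

\bibitem{K2}
M.~Krstic.
Approximate feedback linearization for a nonlinear hyperbolic PDE class---Part II: Neural operator.
arXiv:2607.04362, 2026.

\bibitem{K3}
M.~Krstic.
Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs.
arXiv:2607.06425, 2026.

\bibitem{KS}
M.~Krstic and A.~Smyshlyaev.
Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays.
\emph{Systems \& Control Letters}, 57(9):750--758, 2008.

\bibitem{SA}
T.~Strecker and O.~M. Aamo.
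Output feedback boundary control of $2\times2$ semilinear hyperbolic systems.
\emph{Automatica}, 83:290--302, 2017.

\bibitem{VK1}
R.~Vazquez and M.~Krstic.
Control of 1-D parabolic PDEs with Volterra nonlinearities, Part I: Design.
\emph{Automatica}, 44(11):2778--2790, 2008.

\bibitem{VK2}
R.~Vazquez and M.~Krstic.
Control of 1-D parabolic PDEs with Volterra nonlinearities, Part II: Analysis.
\emph{Automatica}, 44(11):2791--2803, 2008.

\end{thebibliography}

\end{document}
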